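# The switching cost of metarounding, with and without memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metarounding turns a fractional point into a random combinatorial vector by calling a relax-based approximation algorithm. We ask how often its output must change when the fractional point moves. If the rounding may remember its previous input and output, we show that $O(\alpha/\epsilon)$ switches per unit of $\ell_1$ movement suffice at ratio $(1+\epsilon)\alpha$, for every class and in every dimension $n$. If it has only shared randomness, the worst-case rate is $n^{1-o(1)}$ at every constant ratio, which is tight, and it remains $n^{\Omega(1)}$ however large the ratio is.

## 1 Introduction

In repeated routing, scheduling or placement, replacing the current solution has a cost of its own. Let $\mathcal C\subset\mathbb N^n$ be a finite class of combinatorial vectors. In round $t$ of online linear optimization over $\mathcal C$, a player picks $c_t\in\mathcal C$, sees $\ell_t\in[0,1]^n$, and pays $c_t\cdot\ell_t$. We want a small $\beta$-regret
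$$R_T(\beta)=\sum_{t=1}^T c_t\cdot\ell_t-\beta\min_{c\in\mathcal C}\sum_{t=1}^T c\cdot\ell_t ,$$
and also few rounds with $c_t\ne c_{t-1}$.

Fujita, Hatano and Takimoto [9] and Mitsuboshi, Hatano and Takimoto [18] control the regret in two steps. A learner chooses $x_t$ in a convex relaxation of $\mathcal C$. A *metarounding* algorithm [4] then draws $c_t$ with $\mathbb E[c_t]\le\beta x_t$, where $\beta$ is close to the ratio $\alpha$ of an approximation algorithm for $\mathcal C$. Standard learners move slowly, but the rounding starts afresh in every round, so nothing prevents it from switching every time.

This paper asks whether metarounding can inherit the stability of its input, in the sense that
$$\Pr[c_t\neq c_{t-1}]\le L\,\|x_t-x_{t-1}\|_1$$
for a small $L$. For unit vectors and for sets of bounded size, it is enough to round all points with one shared random seed [15, 19]. We call such a rounding *memoryless*.

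We obtain two kinds of results. First, we give a short procedure that makes any metarounding stable, with $L=O(\alpha/\epsilon)$ at ratio $(1+\epsilon)\alpha$. It remembers only $x_{t-1}$ and $c_{t-1}$, and its dependence on $\epsilon$ is optimal.

Second, and mainly, we show that shared randomness cannot replace this memory. At any constant ratio, a memoryless rounding may need $L\ge n^{1-\delta}$ for every $\delta>0$, even when linear optimization over $\mathcal C$ is in polynomial time. A randomly shifted grid achieves $L=O(\alpha n/\epsilon^2)$, so the exponent is tight. A polynomial lower bound survives even if we drop the ratio and ask only that $c_t$ avoid the zeros of $x_t$. Both lower bounds hold against unbounded computation. Table 1 lists the bounds.

| | Class | Ratio | Memoryless | $L$ |
|---|---|---|---|---|
| Metarounding [4, 9, 18] | any | $\alpha$ or $\alpha+\epsilon$ | yes | no bound |
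| Kleinberg and Tardos [15] | unit vectors | $1$ | yes | $1$ |
| Naor et al. [19] | sets of size $\le k$ | $1$ | yes | $O(\ln k)$ |
| **Theorem 2** | any | $(1+\epsilon)\alpha$ | no | $O(\alpha/\epsilon)$ |
| **Proposition 1** | worst case, $\alpha=1$ | $1+\epsilon$ | no | $\Omega(1/\epsilon)$ |
| **Proposition 2** | any | $(1+\epsilon)\alpha$ | yes | $O(\alpha n/\epsilon^2)$ |
| **Theorem 3** | worst case, $\alpha=1$ | up to $(\ln n)^{o(1)}$ | yes | $\ge n^{1-\delta}$ |
| **Theorem 4** | worst case | unrestricted | yes | $n^{\Omega(1)}$ |

*Table 1: Switching probability per unit of $\ell_1$ movement.*

## 2 Preliminary

Inequalities between vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. We identify subsets of $[n]$ with their indicator vectors. The relaxation $\mathrm{relax}(\mathcal C)\subset\mathbb R_+^n$ is a convex set containing $\mathcal C$. As in [18], we write $D_\infty=\max_{c\in\mathcal C}\|c\|_\infty$ and, for an input $x$, $M=\max\{1/x_i : x_i>0\}$.

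**Assumption 1.** We are given a relax-based $\alpha$-approximation algorithm $\mathcal B$. That is, $\mathcal B$ deterministically maps each $\ell\in\mathbb R^n_+$ to some $c\in\mathcal C$ with $c\cdot\ell\le\alpha\, x\cdot\ell$ for all $x\in\mathrm{relax}(\mathcal C)$.

**Definition 1 ($\gamma$-metarounding).** A $\gamma$-metarounding maps each $x\in\mathrm{relax}(\mathcal C)$ to a random $c\in\mathcal C$ with $\mathbb E[c]\le\gamma x$.

**Theorem 1 ([18]).** Given $x\in\mathrm{relax}(\mathcal C)$ and $\epsilon>0$, one can deterministically compute a distribution on $\mathcal C$ with mean at most $(\alpha+\epsilon)x$, using $O(M^2D_\infty^2\ln(n)/\epsilon^2)$ calls to $\mathcal B$.

**Definition 2 ($(\beta,L)$-metarounding).** Consider a randomized algorithm that reads $x_1,x_2,\ldots\in\mathrm{relax}(\mathcal C)$ and outputs $c_t\in\mathcal C$ after reading $x_t$. It is a $(\beta,L)$-metarounding if, for every sequence fixed in advance,
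$$\mathbb E[c_t]\le\beta x_t\quad(t\ge1),\qquad \Pr[c_t\ne c_{t-1}]\le L\|x_t-x_{t-1}\|_1\quad(t\ge2).$$
For $\beta=\infty$, the first condition means that $\mathrm{supp}(c_t)\subset\mathrm{supp}(x_t)$ almost surely. Every finite $\beta$ implies this. The algorithm is *memoryless* if the law of $c_t$ is a function $\lambda_{x_t}$ of $x_t$ alone.

Any rule $c_t=R(x_t,\omega)$ with a shared seed $\omega$ is memoryless. Running a memoryless algorithm on the sequence $x,y$ couples $\lambda_x$ with $\lambda_y$, so
$$d_{\rm TV}(\lambda_x,\lambda_y)\le L\|x-y\|_1. \tag{1}$$
Our memoryless lower bounds use the switching condition only through (1). They therefore also cover algorithms whose output law is a function of the last $k$ inputs, for any $k$: repeat $x$ for $k$ rounds and then $y$ for $k$ rounds.

The class *generated* by a family of subsets of $[n]$ consists of all supersets of its members. If $x\in[0,1]^n$ dominates the mean of a random member, then $x$ lies in the convex hull of this class. To see this, add each missing element to the random member with a suitable probability. We prove all lower bounds for $\mathrm{relax}(\mathcal C)=\mathrm{conv}(\mathcal C)$, so they hold for every relaxation.

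## 3 Related Work

Carr and Vempala [4] introduced metarounding and computed it with the ellipsoid method. Fujita et al. [9] applied it to online learning and gave a boosting algorithm, whose iteration bound was improved in [18]. Reductions that need no relaxation appear in [10, 12, 13]. These works bound regret and oracle calls. We know of no earlier bounds on $L$ for general classes.

### 3.1 Correlated sampling and lazy learning

Correlated sampling on the simplex is classical [3, 15]. For sets of size at most $k$, Naor et al. [19] preserve marginals exactly and achieve expected Hamming distance $O(\ln k)\|x-y\|_1$. Anari, Haqi and Ma [2] give a conditional constant bound. Feldman et al. [7] study dynamic rounding with low recourse for packing constraints. These results use the structure of particular classes. We allow any class and charge one unit per switch.

In online learning, Kalai and Vempala [14] avoid switches with a randomly shifted grid. The shrinking dartboard algorithm [11] keeps its current expert with probability equal to a ratio of weights. Proposition 2 adapts the first idea, and Algorithm 1 extends the second.

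### 3.2 Sensitivity lower bounds

Sensitivity is the change in an algorithm's output when one element of the instance changes. Proposition 1 uses an alternating-path argument of the kind familiar from the sensitivity of matching [20]. Fleming and Yoshida [8] adapt the PCP theorem to prove sensitivity bounds $n^{\delta}$, for some $\delta>0$, for approximating several NP-hard problems. Their measure differs from ours. In our setting the class is fixed and the algorithm is handed a fractional solution. Our constructions do not use the PCP theorem.

## 4 Main idea

A small move of $x$ invalidates only a small part of a distribution that rounds $x$. With memory, we can replace this part and absorb the error in the slack of the ratio.

Without memory, the distributions for all inputs must be chosen at once. To show that this is costly, we encode a random string $A$ in a point $x(A)$ so that each symbol has little effect on $x(A)$. We design the class so that every valid output reveals a good guess of $A$. The output must then depend on a typical symbol much more strongly than the input does.

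### 4.1 Rounding with memory

---
**Algorithm 1** Lazy metarounding

**Input:** a $\gamma$-metarounding $\mathcal A$ and a number $\beta>\gamma$.

1. Draw $c_1$ from $\mathcal A(x_1)$.
2. For $t=2,3,\ldots$, write $x=x_{t-1}$ and $y=x_t$, and compute
$$\delta=\sum_i(x_i-y_i)_+,\qquad \theta=\frac{\beta\gamma\delta}{\beta-\gamma+\beta\gamma\delta},\qquad \psi=\min\big(\{1\}\cup\{y_i/x_i : i\in\mathrm{supp}(c_{t-1})\}\big).$$
With probability $(1-\theta)\psi$, set $c_t=c_{t-1}$. Otherwise draw $c_t$ from $\mathcal A(y)$ with fresh randomness.

---

The factor $\psi$ removes the mass that the new point no longer permits. The factor $1-\theta$ makes room in every coordinate for the fresh sample.

**Theorem 2.** Algorithm 1 is a $(\beta,\beta^2/(\beta-\gamma))$-metarounding. In particular, under Assumption 1 there is a $((1+\epsilon)\alpha,\,8\alpha/\epsilon)$-metarounding for every $\epsilon\in(0,1]$.

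*Proof.* Let $c=c_{t-1}$, and assume inductively that $\mathbb E[c]\le\beta x$. Since $c$ is integral, $\Pr[c_i>0]\le\beta x_i$. Thus $\psi$ is defined almost surely, and
$$\mathbb E[1-\psi]\le\sum_{i:x_i>0}\Pr[c_i>0]\,(1-y_i/x_i)_+\le\beta\delta .$$
The probability $r$ of drawing a fresh sample therefore satisfies
$$r\le\theta+(1-\theta)\beta\delta=\frac{\theta\beta}{\gamma}\le\frac{\beta^2\delta}{\beta-\gamma}.$$
This proves the switching bound.

If $x_i>0$, then $\mathbb E[\psi c_i]\le(y_i/x_i)\,\mathbb E[c_i]\le\beta y_i$. If $x_i=0$, then $\mathbb E[\psi c_i]=0$. Hence
$$\mathbb E[c_t]\le(1-\theta)\beta y+r\gamma y\le\beta y,$$
which completes the induction. For the last claim, take $\gamma=(1+\epsilon/2)\alpha$ by Theorem 1. ∎

Suppose that the losses are fixed in advance, and that a deterministic learner over $\mathrm{relax}(\mathcal C)$ has regret $R$ and $\ell_1$ path length $\Pi$. Theorem 2 then gives expected $(1+\epsilon)\alpha$-regret at most $(1+\epsilon)\alpha R$. The expected numbers of switches and of runs of $\mathcal A$ are both at most $1+8\alpha\Pi/\epsilon$.

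**Proposition 1.** For each $\epsilon\in(0,1/4]$, there is a class with $\alpha=1$ for which every $(1+\epsilon,L)$-metarounding has $L\ge1/(32\epsilon)$.

*Proof.* Let $k=\lfloor1/(4\epsilon)\rfloor$, and let $\mathcal C$ be the set of edges of the path $0,1,\ldots,2k$. Call $\{i,i+1\}$ even or odd according to the parity of $i$. Let $x_1$ be the average of the even edges and $x_2$ the average of the odd edges. Then $\|x_1-x_2\|_1=2/k$.

For $j\in[k]$, the set $\{1,3,\ldots,2j-1\}\cup\{2j,2j+2,\ldots,2k\}$ has $x_1$-mass $1$. It meets every edge and contains both ends of $\{2j-1,2j\}$. Hence $1+\Pr[c_1=\{2j-1,2j\}]\le1+\epsilon$, so $c_1$ is odd with probability at most $k\epsilon\le1/4$. By symmetry, $c_2$ is even with probability at most $1/4$. Thus $\Pr[c_1\ne c_2]\ge1/2$ and $L\ge k/4\ge1/(32\epsilon)$. ∎

### 4.2 Rounding without memory

**Proposition 2.** Under Assumption 1, for every $\epsilon\in(0,1]$ there is a memoryless $((1+\epsilon)\alpha,\,O(\alpha n/\epsilon^2))$-metarounding. It makes $\mathrm{poly}(n,\alpha,D_\infty,1/\epsilon)$ calls to $\mathcal B$ per round. On inputs whose nonzero entries are at least $1/M$, it also has $L=O(M/\epsilon)$.

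*Proof.* Put $\kappa=\epsilon/8$, $\gamma=(1+\kappa)\alpha$ and $\zeta=\kappa e^{-\kappa}/(\gamma n)$. Draw $\tau$ uniformly from $[0,1)$ once. Given $x$, round each entry up to the grid $\{\zeta e^{\kappa(k+\tau)} : k=0,1,\ldots\}$, and call the result $z$.

The algorithm $\mathcal B$ is also relax-based for $\mathrm{relax}(\mathcal C)+\mathbb R^n_+$, which contains $z$. So Theorem 1 gives a distribution that depends only on $z$ and has mean at most $\gamma z$. A sample from it uses some coordinate at the lowest grid value with probability at most $n\gamma\zeta e^\kappa=\kappa$. Condition on using no such coordinate, and sample with a second shared seed. All other coordinates have $z_i\le e^\kappa x_i$, so the ratio is at most $\gamma e^\kappa/(1-\kappa)\le(1+\epsilon)\alpha$.

The output changes only when $z$ does. Two entries $x_i,y_i$ round differently with probability at most
$$\kappa^{-1}\big|\ln\max(x_i,\zeta)-\ln\max(y_i,\zeta)\big|\le|x_i-y_i|/(\kappa\zeta).$$
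Summing over $i$ gives the first bound on $L$. If $x_i,y_i\ge1/M$, the left side is at most $M|x_i-y_i|/\kappa$. If one entry is $0$ and the other is at least $1/M$, then $M|x_i-y_i|/\kappa\ge1$. This gives the second bound. ∎

Both of the remaining lower bounds end with the following standard resampling argument.

**Lemma 1.** Let $A$ be uniform on $[Q]^V$, and let $\tau$ be an independent random variable. Let $A^v$ be $A$ with its entry at $v$ resampled. Suppose that the points $x(A,\tau)\in\mathrm{relax}(\mathcal C)$ satisfy
$$\mathbb E\|x(A,\tau)-x(A^v,\tau)\|_1\le\delta\qquad\text{for all }v\in V.$$
Let $c$ be the output of a memoryless $(\beta,L)$-metarounding on $x(A,\tau)$. Then every map $g:\mathcal C\to[Q]^V$ satisfies
$$\mathbb E\,\big|\{v: g(c)_v=A_v\}\big|\le|V|\,(1/Q+L\delta).$$

*Proof.* A sample $c'$ from $\lambda_{x(A^v,\tau)}$ is independent of $A_v$, so $\Pr[g(c')_v=A_v]=1/Q$. Apply (1) conditionally on $(A,A^v,\tau)$. It shows that replacing $c'$ by $c$ raises this probability by at most $L\delta$. Sum over $v$. ∎

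### 4.3 A near-linear lower bound for constant ratios

In our first construction, the input forces one correct guess, at the root of a tree. Capacities that do not depend on $A$ then force the number of correct guesses to grow by a factor of about $s$ at each level.

**Variables and cells.** Fix an integer $h\ge1$ and a ratio $\beta\ge1$. Put
$$B=\lceil2h\beta\rceil,\qquad d_i=B^{2^{i-1}}=B\,d_1\cdots d_{i-1}\quad(i\in[h]),\qquad P=d_1\cdots d_h,\qquad Q=4P.$$
Let $s\ge d_h$ be prime, and let $X_i=[d_i]\times\mathbb F_s$. We call the first entry of a point of $X_i$ its *group*. The *blocks* of $X_i$ are the sets $\{(a,y+az):a\in[d_i]\}$ with $y,z\in\mathbb F_s$. Each point lies in $s$ blocks, and two points in different groups lie in exactly one common block.

Let $V=X_1\times\cdots\times X_h$ and $m=|V|=Ps^h$. An *$i$-cell* is a subset of $V$ whose $i$-th entry ranges over a block while the other entries are fixed. There are $ms/d_i$ such cells.

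For $u\in V$ and $0\le i\le h$, define
$$W_i(u)=\{v\in V:\ v_j,u_j\text{ are in different groups for }j\le i,\ \text{ and }v_j=u_j\text{ for }j>i\}.$$
Its size $t_i$ is independent of $u$ and at most $s^id_1\cdots d_i$. The relation $v\in W_i(u)$ is symmetric, so it has probability $t_i/m$ for fixed $v$ and uniform $u$. We have $W_0(u)=\{u\}$, and the block property gives the following tree structure.

> **(T)** The sets $e\setminus\{v\}$, where $v\in W_{i-1}(u)$ and $e$ is an $i$-cell containing $v$, partition $W_i(u)$.

**The class.** There is a coordinate $(v,a)$ for each $v\in V$ and $a\in[Q]$. There is also a coordinate $(e,w)$ for each cell $e$ and each $w\in[Q]^e$. For $u\in V$ and $g\in[Q]^V$, let $S(u,g)$ consist of

- the coordinate $(u,g_u)$, and
- for each $i\in[h]$, each $v\in W_{i-1}(u)$ and each $i$-cell $e\ni v$, all $(e,w)$ such that $w$ agrees with $g$ at $v$ and at no other point of $e$.

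Let $\mathcal C$ be the class generated by these sets.

**The inputs.** For $A\in[Q]^V$, the vector $x(A)$ equals $1/m$ at each $(v,A_v)$ and $0$ at every other $(v,a)$. It equals $t_{i-1}/m$ at $(e,w)$ whenever $e$ is an $i$-cell.

**Lemma 2.** We have $x(A)\in\mathrm{conv}(\mathcal C)$ for every $A$. Moreover, $\min_{c\in\mathcal C}c\cdot\ell$ can be solved exactly in polynomial time for every $\ell\ge0$.

*Proof.* Consider $S(u,A)$ with $u$ uniform. It contains $(v,A_v)$ with probability $1/m$ and never contains another $(v,a)$. For an $i$-cell $e$, it contains $(e,w)$ only if $w$ agrees with $A$ at a unique $v\in e$ and this $v$ lies in $W_{i-1}(u)$. This has probability at most $t_{i-1}/m$. So $x(A)\in[0,1]^n$ dominates the mean of $S(u,A)$.

For the second claim, it suffices to optimize over the sets $S(u,g)$. Enumerate $u$. The cost of $S(u,g)$ is a function of $g_u$ plus a function of $g|_e$ for each cell $e$ in the tree (T). Dynamic programming from the leaves minimizes this sum by trying the $Q^{|e|}\le n$ assignments of each cell. ∎

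**Lemma 3.** Every memoryless $(\beta,L)$-metarounding for $\mathcal C$ has $L\ge s^h/8$.

*Proof.* For each $c\in\mathcal C$, fix a pair $(u,g)$ with $S(u,g)\subset c$. Let $c$ be the output on $x(A)$. Let $r_i$ be the number of $v\in W_i(u)$ with $g_v=A_v$, and let $F_i$ be the number of $i$-cells $e$ with $(e,A|_e)\in c$.

Since $c$ avoids the zeros of $x(A)$, we have $r_0=1$. Now take $v\in W_{i-1}(u)$ with $g_v=A_v$, and one of the $s$ $i$-cells $e$ through $v$. Either $g$ agrees with $A$ at another point of $e$, or $(e,A|_e)\in S(u,g)$. By (T),
$$r_i\ge s\,r_{i-1}-F_i .$$
The condition $\mathbb E[c]\le\beta x(A)$ gives
$$\mathbb E[F_i]\le\frac{ms}{d_i}\cdot\frac{\beta t_{i-1}}m\le\frac{\beta s^i}{B}\le\frac{s^i}{2h}.$$
Divide the recurrence by $s^i$ and sum over $i$ to get $\mathbb E[r_h]\ge s^h/2$.

Changing one entry of $A$ moves $x(A)$ by at most $2/m$. Lemma 1 now yields $s^h/2\le m/Q+2L=s^h/4+2L$. ∎

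**Theorem 3.** Let $\delta>0$, and let $\beta\ge1$ be a constant or, more generally, satisfy $\beta\le(\ln n)^{o(1)}$. For all large $n$ there is a class $\mathcal C\subset\{0,1\}^n$, with a polynomial-time relax-based $1$-approximation algorithm, for which every memoryless $(\beta,L)$-metarounding has $L\ge n^{1-\delta}$.

*Proof.* Fix $h$ with $1/(h+1)<\delta$. The construction has at most $mQ+hmsQ^{d_h}\le K_0s^{h+1}$ coordinates, where $K_0=2hPQ^{d_h}$. For fixed $h$, $\ln K_0$ is polynomially bounded in $B$, so $K_0=n^{o(1)}$.

By Bertrand's postulate, choose a prime $s$ between $\frac12(n/K_0)^{1/(h+1)}$ and $(n/K_0)^{1/(h+1)}$. For large $n$ it is at least $d_h$. Pad to dimension $n$ with coordinates on which the inputs vanish. Lemma 2 gives the algorithm, and Lemma 3 gives $L\ge n^{h/(h+1)-o(1)}$. ∎

These inputs have $M=m$, so Lemma 3 also reads $L\ge M/(8P)$. For constant ratios, the linear dependence on $M$ in Proposition 2 is therefore optimal as well.

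### 4.4 A polynomial lower bound for every ratio

The previous construction grows exponentially with $\beta$. To remove the ratio altogether, we use cells that hold $O(\ln n)$ real linear sketches of $A$. Passing from a cell to the next level preserves any fixed error vector up to a constant factor, except with polynomially small probability. A member of the class will list the exceptional error vectors, and the input will place a zero on the true one.

The sketches are in the spirit of [1]. They contract one position of a tensor at a time, as in the sum-check protocol [17]. We contract in all possible orders. This gives each cell logarithmically many independent tests while keeping the number of cells polynomial.

Symbols in this subsection are independent of those in Section 4.3. We fix the following constants, which we have not optimized:
$$\xi=2^{-16},\qquad K=4/\xi,\qquad p=(32K)^2.$$
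The first lemma is a standard property of random subspaces, going back to Kashin [16]. We include its proof.

**Lemma 4.** There is an integer $q$ with the following property. For every $H\ge1$ and $d=pH$, there are $qH$ vectors $\theta\in\mathbb R^d$ such that, for every $f\in\mathbb R^d$,

1. $\sum_\theta(\theta\cdot f)^2\le9qH\|f\|^2$;
2. at most $4\xi qH$ of the vectors satisfy $|\theta\cdot f|<\xi\|f\|$.

*Proof.* Let $q\ge p$, and take the rows of an $R\times d$ standard Gaussian matrix $G$, where $R=qH$. Its operator norm exceeds $\sqrt R+\sqrt d+t$ with probability at most $e^{-t^2/2}$ [5]. So property 1 fails with probability at most $e^{-R/2}$.

Let $\nu=\xi^{3/2}/3$, and take a $\nu$-net of the unit sphere of size at most $(3/\nu)^d$. For a net point $f'$, each row has $|\theta\cdot f'|<2\xi$ with probability at most $2\xi$. By Hoeffding's inequality, more than $3\xi R$ rows do so with probability at most $e^{-2\xi^2R}$. For a large constant $q$,
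$$e^{-qH/2}+(3/\nu)^{pH}e^{-2\xi^2qH}<1\qquad\text{for all }H\ge1,$$
so some $G$ avoids all these events.

For a unit vector $f$ with nearest net point $f'$, we have $\|G(f-f')\|^2\le\xi^3R$. Thus at most $\xi R$ rows have $|\theta\cdot(f-f')|\ge\xi$, and property 2 follows. ∎

**The sketches.** Let $h$ be large, $H=2h$ and $d=pH$. Take disjoint alphabets $\Sigma$ and $\Gamma$ of sizes $p$ and $q$. Index the vectors of Lemma 4 as $\theta_{j,\sigma}$ with $(j,\sigma)\in[H]\times\Gamma$, and index the entries of $\mathbb R^d$ by $[H]\times\Sigma$.

For a word $y\in(\Sigma\cup\Gamma)^H$, let $J(y)=\{j:y_j\in\Gamma\}$, and call $|J(y)|$ its *level*. We use only levels $0,\ldots,h$. The variables are the words of level $0$, so $V=\Sigma^H$.

We define linear maps $w_y:\mathbb R^V\to\mathbb R^d$ by induction on the level. At level $0$, let $w_y(A)=(A_y,0,\ldots,0)$. At higher levels, let
$$w_y(A)_{j,a}=\begin{cases}H^{-1/2}\,\theta_{j,y_j}\cdot w_{y[j\to a]}(A)&j\in J(y),\\[2pt]0&j\notin J(y),\end{cases}$$
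where $y[j\to a]$ is $y$ with its $j$-th letter replaced by $a\in\Sigma$.

For $b\in\Gamma^H$, let $Y_l(b)$ be the set of level-$l$ words with $y_j=b_j$ for all $j\in J(y)$. It has $\binom Hlp^{H-l}$ elements. Define a seminorm $\Phi_{y,b}$ on $\mathbb R^d$ and an energy $\mathcal E_l$ by
$$\Phi_{y,b}(f)^2=\frac1H\sum_{j\notin J(y)}(\theta_{j,b_j}\cdot f)^2,\qquad \mathcal E_l(A,b)=\sum_{y\in Y_l(b)}\|w_y(A)\|^2 .$$
Note that $\mathcal E_0(A,b)=\|A\|^2$.

**Lemma 5.** The following hold for all $A\in\mathbb R^V$ and $f\in\mathbb R^d$. Probabilities and expectations are over uniform $b$.

- (a) For $l<h$, $\ \mathcal E_{l+1}(A,b)=\sum_{y\in Y_l(b)}\Phi_{y,b}(w_y(A))^2$.
- (b) $\Phi_{y,b}(f)\le3\sqrt q\,\|f\|$ and $\mathbb E[\mathcal E_l(A,b)]\le9^l\|A\|^2$.
- (c) If $y$ has level $l$, then $\Pr[\,y\in Y_l(b)\text{ and }\Phi_{y,b}(f)<\xi\|f\|/2\,]\le q^{-l}32^{-h}$.

*Proof.* (a) Consider the triples $(y',j,a)$ with $y'\in Y_{l+1}(b)$, $j\in J(y')$ and $a\in\Sigma$. The map $(y',j,a)\mapsto(y'[j\to a],j)$ is a bijection onto the pairs $(y,j)$ with $y\in Y_l(b)$ and $j\notin J(y)$. It matches the terms on the two sides.

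(b) The first claim follows from property 1. The event $y\in Y_l(b)$ has probability $q^{-l}$ and depends only on $(b_j)_{j\in J(y)}$. The seminorm $\Phi_{y,b}$ depends only on the other letters of $b$. Property 1 gives $\mathbb E[\Phi_{y,b}(f)^2]\le9\|f\|^2$, so the second claim follows from (a) by induction.

(c) Call $j\notin J(y)$ *small* if $|\theta_{j,b_j}\cdot f|<\xi\|f\|$. If $\Phi_{y,b}(f)<\xi\|f\|/2$, then fewer than $h/2$ positions outside $J(y)$ are not small. There are at least $h$ positions outside $J(y)$, so at least $k=\lceil h/2\rceil$ are small. Positions are small independently, and by property 2 their probabilities sum to at most $8\xi h$. Hence the probability that at least $k$ are small is at most
$$(8\xi h)^k/k!\le(16e\xi)^k\le2^{-10k}\le32^{-h}.$$
This event is independent of $y\in Y_l(b)$. ∎

**The class.** Put $\Lambda=8\sqrt{qd}/\xi$ and $r_l=2^{-h-1}32^l$. The *scales* of level $l$ are the numbers $\rho=2^ir_l/(2\Lambda)$, for $i=0,1,\ldots$, that are at most $(3p\sqrt q)^h$. There are $O(h)$ of them.

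Fix a coloring $\chi$ of $\mathbb Z^d$ in which distinct points at distance at most $10\Lambda$ get different colors. A ball of radius $10\Lambda$ lies in an $\ell_1$ ball of radius $10\Lambda\sqrt d=O(d)$, which contains $2^{O(d)}$ lattice points. So greedy coloring needs only $2^{O(h)}$ colors.

The coordinates are the triples $(y,\rho,k)$ consisting of a word, a scale of its level, and a color. There are $2^{O(h)}$ of them.

For $b\in\Gamma^H$ and $g\in[2]^V$, let $S(b,g)$ consist of all $(y,\rho,\chi(z))$ such that $y\in Y_l(b)$ for some $l\le h$, $\rho$ is a scale of level $l$, $z\in\mathbb Z^d$, and the vector $f=z-w_y(g)/\rho$ satisfies
$$\Lambda\le\|f\|\le5\Lambda\qquad\text{and}\qquad\big(\,l=h\ \text{ or }\ \Phi_{y,b}(f)<\xi\|f\|/2\,\big). \tag{2}$$
Let $\mathcal C$ be the class generated by these sets.

**The inputs.** For $A\in[2]^V$ and $\tau\in[0,1)$, round entrywise to get
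$$z_{y,\rho}(A,\tau)=\lfloor w_y(A)/\rho+\tau\mathbf 1\rfloor .$$
This point is within distance $\sqrt d<\Lambda$ of $w_y(A)/\rho$. Put $\pi_l=32^{-h}$ for $l<h$, and $\pi_h=1$. For $y$ of level $l$, define
$$x(A,\tau)_{(y,\rho,k)}=\begin{cases}0&k=\chi(z_{y,\rho}(A,\tau)),\\ \pi_l\,q^{-l}&\text{otherwise.}\end{cases}$$

The next three lemmas show that these inputs are feasible, move little, and force a good guess.

**Lemma 6.** We have $x(A,\tau)\in\mathrm{conv}(\mathcal C)$ for all $A$ and $\tau$.

*Proof.* Consider $S(b,A)$ with $b$ uniform, and fix a coordinate $(y,\rho,k)$ of level $l$. The ball of radius $5\Lambda$ about $w_y(A)/\rho$ contains at most one lattice point $z$ of color $k$. Only this point can put the coordinate into $S(b,A)$, and it does not depend on $b$.

If $k=\chi(z_{y,\rho}(A,\tau))$, then $z=z_{y,\rho}(A,\tau)$, which violates the lower bound in (2). So the coordinate is never used. Otherwise it is used with probability at most $\pi_lq^{-l}$. This follows from Lemma 5(c) when $l<h$, and from $\Pr[y\in Y_h(b)]=q^{-h}$ when $l=h$. Thus $x(A,\tau)$ dominates the mean of $S(b,A)$. ∎

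**Lemma 7.** Let $A,A'\in[2]^V$ differ in at most one entry, and let $\tau$ be uniform. For large $h$, we have $\mathbb E\|x(A,\tau)-x(A',\tau)\|_1\le2^{-h}$.

*Proof.* Let $\Delta=A-A'$ be supported on $v\in V$, so that $\|\Delta\|\le1$. By induction on the level, $w_y(\Delta)=0$ unless $y_j=v_j$ for all $j\notin J(y)$. At most $\binom Hl\le4^h$ words of $Y_l(b)$ meet this condition. By Cauchy–Schwarz and Lemma 5(b),
$$q^{-l}\sum_{y\text{ of level }l}\|w_y(\Delta)\|=\mathbb E_b\sum_{y\in Y_l(b)}\|w_y(\Delta)\|\le\sqrt{4^h\,\mathbb E_b[\mathcal E_l(\Delta,b)]}\le6^h .$$

The points $z_{y,\rho}(A,\tau)$ and $z_{y,\rho}(A',\tau)$ differ with probability at most $\|w_y(\Delta)\|_1/\rho\le\sqrt d\,\|w_y(\Delta)\|/\rho$. When they differ, the coordinates $(y,\rho,\cdot)$ contribute at most $2\pi_lq^{-l}$ to the distance.

The reciprocals of the level-$l$ scales sum to at most $4\Lambda/r_l$. Also $\pi_l/r_l\le2\cdot16^{-h}$ for every $l\le h$. The expected distance is therefore at most
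$$\sum_{l=0}^h2\pi_l\cdot\frac{4\Lambda\sqrt d}{r_l}\cdot6^h\le16(h+1)\Lambda\sqrt d\,(3/8)^h=O(h^2)\,(3/8)^h .$$
This is below $2^{-h}$ for large $h$. ∎

**Lemma 8.** If $S(b,g)\subset\mathrm{supp}(x(A,\tau))$, then $g$ and $A$ differ in at most $|V|/4$ entries.

*Proof.* Write $\mathcal E_l=\mathcal E_l(A-g,b)$, so that $\mathcal E_0$ is the number of differing entries. Take $y\in Y_l(b)$, put $u=w_y(A-g)$, and suppose that $\|u\|\ge r_l$. We claim that
$$l<h\qquad\text{and}\qquad\|u\|\le K\,\Phi_{y,b}(u). \tag{3}$$

By Lemma 5(a) and (b), $\|u\|^2\le(9q)^l|V|\le(3p\sqrt q)^{2h}$. Hence some scale $\rho$ of level $l$ satisfies $2\Lambda\le\|u\|/\rho<4\Lambda$. The vector $f=z_{y,\rho}(A,\tau)-w_y(g)/\rho$ is within $\sqrt d$ of $u/\rho$, so $\Lambda\le\|f\|\le5\Lambda$.

The input vanishes at $(y,\rho,\chi(z_{y,\rho}(A,\tau)))$, so this coordinate is not in $S(b,g)$. The second condition in (2) must then fail. That is, $l<h$ and $\Phi_{y,b}(f)\ge\xi\|f\|/2$. The triangle inequality and Lemma 5(b) give
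$$\Phi_{y,b}(u/\rho)\ \ge\ \frac\xi2\big(\|u/\rho\|-\sqrt d\big)-3\sqrt{qd}\ \ge\ \frac\xi2\|u/\rho\|-\frac{\xi\Lambda}2\ \ge\ \frac\xi4\|u/\rho\| .$$
This proves (3).

Now sum over $y\in Y_l(b)$ and use Lemma 5(a). We obtain
$$\mathcal E_l\le K^2\mathcal E_{l+1}+|Y_l(b)|\,r_l^2\quad(l<h),\qquad \mathcal E_h\le|Y_h(b)|\,r_h^2 .$$
Our constants satisfy $K^{2l}p^{-l}r_l^2=4^{-h-1}$. Therefore
$$\mathcal E_0\le\sum_{l=0}^hK^{2l}\binom Hlp^{H-l}r_l^2\le4^{-h-1}\,2^H p^H=|V|/4 .\qquad∎$$

**Theorem 4.** There is a constant $\delta_0>0$ with the following property. For all large $n$ there is a class $\mathcal C\subset\{0,1\}^n$ for which every memoryless $(\beta,L)$-metarounding, with any $\beta\le\infty$, has $L\ge n^{\delta_0}$.

*Proof.* For each $c\in\mathcal C$, fix a pair $(b,g)$ with $S(b,g)\subset c$. By Lemma 6, the points $x(A,\tau)$ are valid inputs. The output on $x(A,\tau)$ lies in its support, so by Lemma 8 the associated $g$ agrees with $A$ in at least $3|V|/4$ entries. Lemma 1 with $Q=2$ and Lemma 7 give
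$$3/4\le1/2+L\,2^{-h},$$
so $L\ge2^{h-2}$.

The construction has at most $2^{ah}$ coordinates for an absolute constant $a$. Take $h=\lfloor(\log_2n)/a\rfloor$ and pad to dimension $n$. Then $L\ge n^{1/a}/8$, and $\delta_0=1/(2a)$ works for large $n$. ∎

## 5 Conclusion

Any metarounding can be made to switch at a dimension-free rate by remembering one input and one output. Without memory, the worst-case rate is $n^{1-o(1)}$ at constant ratios, so a randomly shifted grid has the best possible exponent. No loss in the ratio brings the rate below a power of $n$.

The exponent $\delta_0$ in Theorem 4 is very small, and we do not show that its class has an efficient linear optimization algorithm. The optimal exponent for polylogarithmic and larger ratios remains open. It also remains open whether the memoryless lower bounds extend to classes such as network design solutions, whose online versions with movement costs are studied in [6].
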